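# The Asymptotic Minimax Regret of Imprecise Learning over Finite Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In imprecise domain generalisation (Singh et al., 2024), a learner sees $n$ samples from each of $d$ domains, and an operator decides later how to aggregate the $d$ risks. The existing guarantee decays as $n^{-1/2}$. We determine how far this rate can be improved, including the leading constant, for losses in $[0,1]$ and classes of $N$ hypotheses. The result covers every law-invariant coherent aggregator $\rho$ with bounded domain weights, such as CVaR at any fixed level below one. As $n$, $N$ and $D=d/\log N$ tend to infinity, at any relative speeds, the minimax regret on the training domains is $(\kappa(\rho)+o(1))/(2K)$. The explicit quantity $K$ is asymptotic to $\sqrt{n\log D}$ when $\log D=o(n)$, and it saturates at $K=n$ exactly when $D$ reaches $4^n$. The constant $\kappa(\rho)$ is positive unless $\rho$ is the average, so no risk-averse aggregator in this class escapes a floor of order $1/n$. The lower bound holds for learners who know $\rho$, and a single learner who does not know $\rho$ attains it for all operators. Minimising the aggregated empirical risk remains at order $n^{-1/2}$.

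## 1 Introduction

A model trained on several domains has one risk per domain, and its users may disagree about how to combine these risks. Singh et al. (2024) leave this decision to the model's operator. Their learner delivers an augmented hypothesis, which contains one predictor for each level $\lambda$ of the Conditional Value-at-Risk (CVaR). Their Proposition 4.2 states an excess risk of order $n^{-1/2}+m^{-1/2}$, where $n$ is the number of samples per domain and $m$ is the number of levels sampled in training. Computation can increase $m$, so the statistical content of the bound is the term $n^{-1/2}$.

The number of domains does not appear in this bound. Consider an engineer who obtains a small batch of records from each of very many clinics. For a doctor who cares about the average clinic, the records can be pooled, and the regret vanishes as clinics are added. A doctor who cares about the worst tenth of the clinics faces an additional difficulty: a clinic may look bad because it is hard, or because its records were unlucky. This raises the question: *How much can additional domains do for a risk-averse operator, and would another aggregator fare better?*

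We answer it for bounded losses, classes of $N$ hypotheses, and law-invariant coherent aggregators with bounded domain weights. When $n$, $N$ and $d/\log N$ tend to infinity,

$$
\text{minimax regret}=\frac{\kappa(\rho)+o(1)}{2K}.
$$

The numerator depends only on the operator. It is the largest disagreement of $\rho$ between two laws whose characteristic functions coincide on $[-1,1]$. The denominator depends only on $n$ and $d/\log N$, and can be read as the number of moments of the risk profile that the data reveal.

Our main contribution is the lower bound in Section 3. Section 4 gives a matching learner, which keeps a credal set of risk distributions for each hypothesis. Section 5 evaluates $\kappa$ for two aggregators, and Section 6 discusses limitations. Proofs are collected in the appendix.

## 2 Preliminaries

A *problem* consists of an instance space $\mathcal X$, an action space $\mathcal A$, an outcome space $\mathcal Y$, a loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$, a class $\mathcal H$ of at most $N$ predictors $\mathcal X\to\mathcal A$, and distributions $\mathbb P_1,\dots,\mathbb P_d$ on $\mathcal X\times\mathcal Y$. We assume $N\ge2$. The learner knows everything except the distributions, and receives $n$ independent samples from each.

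A predictor $f$ has risks $R_i(f)=\mathbb E_{\mathbb P_i}\ell(f(X),Y)$ and risk distribution $\mu_f=\frac1d\sum_i\delta_{R_i(f)}$. We write $D=d/\log N$. Unless stated otherwise, limits are taken as $n\to\infty$ and $D\to\infty$, with no relation assumed between the two.

### 2.1 Precise and Imprecise Learners

**Aggregators.** For a law $\mu$ on $\mathbb R$ with finite mean, and for $\lambda\in[0,1)$, let

$$
U_\mu(t)=\int(x-t)_+\,\mu(dx),\qquad \mathrm{CVaR}_\lambda(\mu)=\inf_t\Big\{t+\frac{U_\mu(t)}{1-\lambda}\Big\}
$$

(Rockafellar and Uryasev, 2002). For $b\ge1$, the class $\mathfrak A_b$ consists of the functionals

$$
\rho(\mu)=\sup_{Q\in\mathcal Q}\int \mathrm{CVaR}_\lambda(\mu)\,Q(d\lambda),
$$

where $\mathcal Q$ is a nonempty set of laws on $[0,1)$ with $\int(1-\lambda)^{-1}Q(d\lambda)\le b$. This is the representation of law-invariant coherent risk measures due to Kusuoka (2001), restricted so that no domain receives more than $b$ times its uniform weight. It includes operators who hold a distribution over $\lambda$, or a set of such distributions.

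We write $\rho(X)$ for $\rho$ of the law of $X$. Each $\rho\in\mathfrak A_b$ is subadditive, and $\rho(aX+c)=a\rho(X)+c$ for $a\ge0$. The definition also gives

$$
\rho(\mu)-\rho(\nu)\le b\,\sup_t\,(U_\mu-U_\nu)(t)\le b\,W_1(\mu,\nu),\tag{1}
$$

where $W_1$ is the Wasserstein distance.

**Regret.** An operator with aggregator $\rho$ incurs

$$
\mathrm{Reg}_\rho(f)=\rho(\mu_f)-\min_{h\in\mathcal H}\rho(\mu_h).
$$

A *precise* learner is told $\rho$ and returns one predictor. It may choose at random and may choose outside $\mathcal H$. An *imprecise* learner is not told $\rho$ and returns an augmented hypothesis $\rho\mapsto\bar h(\cdot,\rho)$. The minimax regret is the infimum over learners of the supremum over problems of the expected regret.

### 2.2 Previous Work

**Aggregating empirical risks.** Eastwood et al. (2022) and Singh et al. (2024) apply their aggregators to the empirical risks of the domains. Proposition 4.2 of the latter assumes a linear aggregator, whereas CVaR is nonlinear in the risk profile. We therefore analyse this approach directly in Section 3.3. Its bias is familiar from nested simulation (Gordy and Juneja, 2010). Liang et al. (2026) remove such bias by randomising the number of inner samples, which is unavailable when each domain supplies only $n$.

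**Populations of parameters.** The closest results concern estimating the distribution of $d$ coin biases from $n$ tosses each. Tian et al. (2017) obtain the optimal $W_1$ error, of order $1/n$, when $n\lesssim\log d$. Vinayak et al. (2019) obtain the optimal order $1/\sqrt{n\log d}$ when $\log d\lesssim n\lesssim d^{2/9-\epsilon}$. Through (1), such results bound the error in evaluating one hypothesis, up to constants and in those ranges. They give no lower bound for a specified aggregator. We obtain the exact constant for learning, its dependence on $N$, and the transition between the two regimes, without restricting $n$ in terms of $d$. Our use of Bernstein coefficients follows Vinayak et al., and Lemma A.4 is a sharper counterpart of their Lemma 4.4.

**Nonsmooth functionals.** Pairing polynomial approximation with moment-matching priors goes back to Lepski et al. (1999) and Cai and Low (2011); see also Collier et al. (2020). Discarding high frequencies is classical in deconvolution (Carroll and Hall, 1988), and $\kappa$ is a modulus in the spirit of Donoho and Liu (1991). We use all of these ideas. Exact constants additionally require a way to turn approximate frequency matching into exact matching (Lemma A.1), and upper and lower bounds on binomial smoothing with the same exponent.

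## 3 Limits of Imprecise Learning

### 3.1 Resolution and Irreducible Imprecision

For $x\in[0,1]$, let

$$
I(x)=\sup_{g\ge0}\{xg-\log\cosh g\}=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).
$$

**Definition 3.1 (Resolution).** The resolution $K$ is the largest number in $[0,n]$ such that $2nI(K/n)\le\log D$.

Since $I(x)=\sum_{j\ge1}x^{2j}/(2j(2j-1))$, we have $x^2/2\le I(x)\le x^2\log2$. Hence

$$
\min\Big\{n,\sqrt{n\log D/\log4}\Big\}\le K\le\sqrt{n\log D}.\tag{2}
$$

In particular, $K/\sqrt n\to\infty$. Moreover, $K\sim\sqrt{n\log D}$ when $\log D=o(n)$, and $K=n$ if and only if $D\ge4^n$.

**Definition 3.2 (Irreducible imprecision).** Two laws on $\mathbb R$ with finite means are *matched* if their characteristic functions agree on $[-1,1]$. Set

$$
\kappa(\rho)=\sup\{\rho(\mu)-\rho(\nu):\ \mu,\nu\text{ matched}\}.
$$

Matched laws have equal means. The next result shows that the mean is the only aggregator in our class on which they must agree.

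**Proposition 3.3.** *There is a universal constant $C_0$ such that $\kappa(\rho)\le C_0b$ for every $\rho\in\mathfrak A_b$. If $\rho\in\mathfrak A_b$ is not the mean, then $\kappa(\rho)>0$.*

### 3.2 The Lower Bound

**Theorem 3.4.** *Fix $\rho\in\mathfrak A_b$, and let $n,D\to\infty$.*

*(a) If also $N\to\infty$, then for every precise learner there is a problem on which*

$$
\mathbb E\,\mathrm{Reg}_\rho\ge\frac{\kappa(\rho)-o(1)}{2K}.
$$

*(b) If $N=2$, the same holds with $8K$ in place of $2K$, even for $\mathcal A=[0,1]$ and a loss that is affine in the action.*

The construction for (a) hides one good hypothesis among $N-1$ worse ones. Their risk distributions are derived from a matched pair, shrunk by a factor of about $2K$. Sampling noise erases the difference between them so thoroughly that all $d$ domains together carry only $o(\log N)$ information about which hypothesis is good.

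In (b), the actions include all mixtures of the two hypotheses. Convexity and randomised prediction therefore do not remove the obstruction. Since $K\le n$, every risk-averse aggregator in our class has a regret floor of order $1/n$, however many domains are available.

### 3.3 Empirical Risk Profiles

The *plug-in learner* minimises $\rho$ of the empirical risk profile over $\mathcal H$. For CVaR and a sufficiently rich augmented class, this is what the empirical objective of Singh et al. (2024) selects at each sampled level.

**Proposition 3.5.** *Fix $\rho\in\mathfrak A_b$, and let $Z$ be standard normal. As $n,D\to\infty$, the worst-case expected regret of the plug-in learner is*

$$
\frac{\rho(Z)+o(1)}{2\sqrt n}.
$$

*The lower bound needs only two hypotheses and $d$ identical domains.*

Unless $\rho$ is the mean, $\rho(Z)>0$. The plug-in learner treats sampling noise as variation between domains, and adding domains does not correct this.

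## 4 Credal Risk Optimisation

The lower bound suggests estimating only the low frequencies of each risk distribution. Our learner retains every distribution compatible with these estimates. The operator then minimises the upper aggregated risk over this credal set, a standard decision rule under imprecision (Gilboa and Schmeidler, 1989; Walley, 1991).

### 4.1 Algorithm and Guarantee

Write $\hat v(\xi)=\int e^{i\xi x}v(x)\,dx$. An *$(a,a')$-filter* is a real, even Schwartz function $v$ with $\hat v=1$ on $[-a,a]$ and $\hat v=0$ outside $(-a',a')$. Fix $\delta\in(0,1/6]$ and a $(1+2\delta,1+3\delta)$-filter $v$, and put

$$
k=2K\,\frac{1-3\delta}{1+3\delta},\qquad v_k(x)=kv(kx),\qquad \psi=(\cdot)_+*v_k.
$$

Then $(U_\mu*v_k)(t)=\int\psi(x-t)\,\mu(dx)$. Appendix A.5 constructs polynomials $P_t$ of degree at most $n$ that approximate $\psi(\cdot-t)$ on $[0,1]$.

Let $B_{n,s}(x)=\binom ns x^s(1-x)^{n-s}$. The Bernstein coefficients of a polynomial $P$ of degree at most $n$ are defined by $P=\sum_sc^n_s(P)B_{n,s}$. If $S\sim\mathrm{Bin}(n,x)$, then $c^n_S(P)$ is an unbiased estimate of $P(x)$. Finally, let $\tau=\eta/(3k)$, where $\eta$ is given by Lemma A.1 with $\varepsilon=\delta$.

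> **Algorithm 1: Credal Risk Optimisation**
>
> 1. For each $h$ and each sample, toss a coin whose bias is the observed loss of $h$. Let $S_{ih}$ be the number of heads in domain $i$.
> 2. Compute $\tilde U_h(t)=\frac1d\sum_ic^n_{S_{ih}}(P_t)$.
> 3. Let $\mathbb K_h$ be the set of laws $\mu$ on $[0,1]$ for which $\|U_\mu*v_k-\tilde U_h\|_\infty$ is within $\tau$ of its infimum over such laws.
> 4. At deployment, given $\rho$, use $\bar h(\cdot,\rho)\in\arg\min_{h\in\mathcal H}\sup_{\mu\in\mathbb K_h}\rho(\mu)$.

**Theorem 4.1.** *Let $n,D\to\infty$, and run Algorithm 1 with $\delta\to0$ sufficiently slowly. There is a random variable $\Xi\ge0$, with $\mathbb E\,\Xi\to0$ uniformly over problems, such that*

$$
\mathrm{Reg}_\rho\big(\bar h(\cdot,\rho)\big)\le\frac{\kappa(\rho)+b\,\Xi}{2K}
$$

*simultaneously for all $b\ge1$ and all $\rho\in\mathfrak A_b$.*

Together with Theorem 3.4(a), this gives the exact limit.

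**Corollary 4.2.** *For fixed $\rho\in\mathfrak A_b$, as $n,N,D\to\infty$, the minimax regret is $(\kappa(\rho)+o(1))/(2K)$ for both precise and imprecise learners.*

## 5 Examples

Let $E_m$ be the error of the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree at most $m$. Bernstein (1914) showed that $mE_m$ converges to a constant $\beta=0.2801\ldots$

**Proposition 5.1.**

*(a) As $\lambda\to1$, we have $\kappa(\mathrm{CVaR}_\lambda)\sim\frac2\pi\log\frac1{1-\lambda}$.*

*(b) The mean–semideviation $\rho(X)=\mathbb EX+\mathbb E(X-\mathbb EX)_+$ belongs to $\mathfrak A_2$ and has $\kappa(\rho)=\beta$.*

The table lists the resulting leading terms of the worst-case regret. For CVaR, $L=\log\frac1{1-\lambda}$, and the limit $\lambda\to1$ is taken after $n,N,D\to\infty$.

| Aggregator | Plug-in | Optimal, $\log D=o(n)$ | Optimal, $D\ge4^n$ |
|---|---|---|---|
| CVaR | $\sqrt{L/(2n)}$ | $L/(\pi\sqrt{n\log D})$ | $L/(\pi n)$ |
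| Mean–semideviation | $1/\sqrt{8\pi n}$ | $\beta/(2\sqrt{n\log D})$ | $\beta/(2n)$ |

## 6 Conclusion

With many domains, the $n^{-1/2}$ rate of imprecise learning over finite classes can be improved to $\kappa(\rho)/(2K)$, and no further. To first order, domains stop helping at $d=4^n\log N$. Replacing CVaR by another risk-averse aggregator in $\mathfrak A_b$ changes only the constant.

The results are asymptotic. They measure regret on the training domains, as does the guarantee of Singh et al. (2024). The weight bound excludes the worst-case aggregator $\lambda=1$ and Kullback–Leibler balls. The exact lower constant uses $N\to\infty$ and a finite action space, while our bound for affine losses is smaller by a factor of four. Finally, Algorithm 1 enumerates $\mathcal H$, and we make no claim about its computational efficiency.

## A Proofs

Constants $C,c>0$ may change from line to line. They never depend on $n$, $d$, $N$ or the problem. We identify integrable functions with the measures they define, and $H^j$ denotes the $L^2$ Sobolev space of order $j$.

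### A.1 Useful Results

For a filter $v$, let

$$
G_v(x)=x_+-\int(x-y)_+v(y)\,dy=-\int(y-|x|)_+v(y)\,dy.
$$

The second equality holds because $v$ is even and integrates to one. Thus $G_v$ is even, bounded and rapidly decreasing. For every finite signed measure $\sigma$ with a finite first absolute moment,

$$
U_\sigma=U_\sigma*v+\sigma*G_v,\qquad (U_\sigma*v)''=\sigma*v.\tag{3}
$$

If $\hat\sigma$ vanishes on the support of $\hat v$, then $U_\sigma*v$ is affine and tends to zero at $+\infty$. It is therefore zero.

**Lemma A.1 (Stability).** *Let $\delta\in(0,1)$ and let $v$ be a $(1+2\delta,1+3\delta)$-filter. For every $\varepsilon>0$ there is $\eta>0$ with the following property. If $\mu,\nu$ are compactly supported laws with $\|U_{\mu-\nu}*v\|_\infty\le\eta$, then there are matched laws $\mu',\nu'$, with all moments finite, such that*

$$
\|U_\mu-U_{\mu'}\|_\infty\le\varepsilon,\qquad\|U_\nu-U_{\nu'}\|_\infty\le\varepsilon.
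$$

*In particular, $\rho(\mu)-\rho(\nu)\le\kappa(\rho)+2b\varepsilon$ for every $\rho\in\mathfrak A_b$.*

*Proof.* Put $\sigma=\mu-\nu$ and $\omega=(\mu+\nu)/2$. Fix a $(1,1+\delta)$-filter $v_0$ and a small $\theta\in(0,1)$.

**(1) Localising.** Let $T_j=[x_j,x_j+1)$, $j\le r$, be the unit intervals with integer endpoints that have $\omega$-mass at least $\theta$. Then $r\le1/\theta$.

Choose a Schwartz function $w$ with $0\le w\le1$, with $w\ge1-\theta$ on $[0,1]$, and with $\hat w$ supported in $[-\delta\theta,\delta\theta]$. The squared characteristic function of a smooth, even density with small support will do. Define

$$
\chi=1-\prod_{j\le r}\big(1-w(\cdot-x_j)\big).
$$

Then $\hat\chi$ is supported in $[-\delta,\delta]$, and $0\le\chi\le\min\{1,\sum_jw(\cdot-x_j)\}$. The measure $(1-\chi)\omega$ gives mass at most $\theta$ to every interval $[l,l+1)$ with $l\in\mathbb Z$.

**(2) Bounding the low frequencies.** Let $f=(\chi\sigma)*v_0$. The transform of $\chi\cdot(\sigma-\sigma*v)$ vanishes on $[-1-\delta,1+\delta]$, so $f=(\chi\cdot(\sigma*v))*v_0$. For a $(4,5)$-filter $v_1$, (3) gives $\sigma*v=(U_\sigma*v)*v_1''$. Hence $\|\sigma*v\|_\infty\le C\eta$, and

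$$
|f|\le q:=C\eta\sum_{j\le r}(w*|v_0|)(\cdot-x_j).
$$

Each summand of $q$ has mass $a=C\eta\|w\|_1\|v_0\|_1$.

**(3) Removing them.** Take $\eta$ so small that $a\le\theta^2$, and set

$$
\omega'=\omega+q-a\sum_{j\le r}\frac{\omega|_{T_j}}{\omega(T_j)},\qquad \sigma'=(1-\theta)(\chi\sigma-f).
$$

The measure $\omega'$ has mass one and satisfies $\omega'\ge(1-\theta)\omega+q\ge|\sigma'|/2$. The transform of $\sigma'$ vanishes on $[-1,1]$. Consequently $\mu'=\omega'+\sigma'/2$ and $\nu'=\omega'-\sigma'/2$ are matched laws. Their moments are finite because $q$ decreases rapidly.

**(4) Bounding the change.** Moving mass $a$ from each $T_j$ to the $j$th summand of $q$ shows that $W_1(\omega,\omega')\le C_{\delta,\theta}\,\eta$. By (3) and $v*v_0=v_0$,

$$
U_{\sigma'}=(1-\theta)(\chi\sigma)*G_{v_0},\qquad U_\sigma=(U_\sigma*v)*v_0+\sigma*G_{v_0}.
$$

Using the last property in step (1) and the decay of $G_{v_0}$, we obtain

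$$
\|U_\sigma-U_{\sigma'}\|_\infty\le\eta\|v_0\|_1+2\theta\|G_{v_0}\|_\infty+2\big\|((1-\chi)\omega)*|G_{v_0}|\big\|_\infty\le C_\delta(\eta+\theta).
$$

Choose $\theta$ small and then $\eta$ small. The final assertion follows from inequality (1). ∎

**Lemma A.2.** *The supremum defining $\kappa(\rho)$ is unchanged if the laws are required to have all moments finite.*

*Proof.* Take a matched pair and divide both variables by $1+3\delta$. This divides the gap in $\rho$ by $1+3\delta$, and it makes $U_{\mu-\nu}*v=0$ for the filter of Lemma A.1. Clipping both variables at a large level changes their laws arbitrarily little in $W_1$, so Lemma A.1 applies to the clipped pair. Use (1) and let $\varepsilon,\delta\to0$. ∎

**Lemma A.3 (Uniform deviation).** *Let $D\ge3$. For each $h\in\mathcal H$, let $F_{ih}(t)=\int_t^\infty\phi_{ih}(u)\,du$ be random functions that are independent over $i\le d$. Suppose that*

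$$
\|\phi_{ih}\|_1\le A\big(|Y_{ih}-\mathbb EY_{ih}|+1/n\big),
$$

*where each $Y_{ih}$ is an average of $n$ independent variables in $[0,1]$. Then*

$$
\mathbb E\max_h\sup_t\Big|\frac1d\sum_i\big(F_{ih}(t)-\mathbb EF_{ih}(t)\big)\Big|\le CA\sqrt{\frac{\log D}{nD}}.
$$

*Proof.* By treating positive and negative parts separately, we may assume $\phi_{ih}\ge0$. Each $F_{ih}$ is then monotone. By Hoeffding's inequality, its values have sub-Gaussian norm at most $CA/\sqrt n$.

The function $\frac1d\sum_i\mathbb EF_{ih}$ is continuous and monotone, with range of length at most $CA/\sqrt n$. Choose $\lceil D\rceil+1$ points of $[-\infty,\infty]$, including the endpoints, that divide this range equally. By monotonicity, the supremum over $t$ exceeds the maximum over these points by at most $CA/(D\sqrt n)$. The expected maximum over all points and hypotheses is at most

$$
CA\sqrt{\frac{\log(2N(D+2))}{nd}}.
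$$

Since $\log(2N(D+2))\le C\log N\log D$, the claim follows. ∎

### A.2 Proof of Proposition 3.3

Let $v$ be a $(1/2,1)$-filter. For matched laws, (3) gives $\|U_\mu-U_\nu\|_\infty\le2\|G_v\|_\infty$. By (1), we may take $C_0=2\|G_v\|_\infty$.

Suppose that $\rho$ is not the mean, and let $X$ be uniform on $\{-1,1\}$. Then $\rho(X)>0$, because $\mathrm{CVaR}_\lambda(X)>0$ for every $\lambda>0$. For $T\ge1$, let

$$
r=(\mathrm{law}(X)-\delta_0)*v_{1/T},\qquad v_{1/T}(x)=v(x/T)/T.
$$

This is half a second difference of $v_{1/T}$, so $\int r=0$ and $\int(1+|x|)|r|\le C/T$. With $a=\int r_+$, define

$$
\mu=\frac{\mathrm{law}(X)+r_-}{1+a},\qquad\nu=\frac{\delta_0+r_+}{1+a}.
$$

These laws are within $C/T$ of $\mathrm{law}(X)$ and $\delta_0$ in $W_1$. Their characteristic functions agree for $|\xi|\le1/(2T)$, so dividing the variables by $2T$ gives a matched pair. Hence $\kappa(\rho)\ge(\rho(X)-Cb/T)/(2T)$, which is positive for large $T$. ∎

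### A.3 Proof of Theorem 3.4

Fix $\varepsilon\in(0,1/4)$. By Lemma A.2, there are matched laws $\nu_1,\nu_0$, with all moments finite, such that $\rho(\nu_1)-\rho(\nu_0)\ge\kappa(\rho)-\varepsilon$. Constants in this proof may depend on $\varepsilon$, $b$ and this pair. Put

$$
\sigma=\nu_1-\nu_0,\qquad K'=(1+\varepsilon)K,\qquad J=\frac{K'}{1-2\varepsilon}.
$$

A point $u\in[-J,J]$ will represent the risk $p(u)=(1+u/J)/2$. A law $\pi$ on $[-J,J]$ induces the binomial mixture

$$
[\pi](s)=\int B_{n,s}(p(u))\,\pi(du),\qquad s=0,\dots,n.
$$

For $j=0,1$, let $\pi_j$ be the image of $\nu_j$ under $x\mapsto J\sin(x/J)$. Since $J\to\infty$, dominated convergence gives $W_1(\pi_j,\nu_j)\to0$.

**(1) A pointwise bound on the mixtures.** We claim that there is a law $\varpi$ on $[-J,J]$, with eighth moment at most $C$, such that

$$
\big|[\pi_1](s)-[\pi_0](s)\big|\le CD^{-(1+\varepsilon)/2}\,[\varpi](s)\qquad\text{for all }s.\tag{4}
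$$

The difference on the left is $\int f_s\,d\sigma$, where

$$
f_s(x)=B_{n,s}\Big(\frac{1+\sin(x/J)}2\Big)
$$

is a real trigonometric polynomial with frequencies in $[-n/J,n/J]$. If $K'\ge n$, the integral vanishes, and we take $\varpi=\delta_0$.

Suppose that $K'<n$. Then $2nI(K/n)=\log D$. Let $g=\operatorname{artanh}(K'/n)$ and $y=gJ$. By (2), $y\ge K^2/n\ge1$ for large $D$. Take a $(1-\varepsilon,1)$-filter $v$, and define a real, even Schwartz function $\varphi$ by

$$
\hat\varphi(\xi)=\frac{1-\hat v(\xi)}{\cosh(y\xi)}.
$$

This transform vanishes for $|\xi|\le1-\varepsilon$, and its derivatives up to order nine are bounded by $Cy^9e^{-y|\xi|}$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$
\int(1+|x|)^8|\varphi(x)|\,dx\le C\|\hat\varphi\|_{H^9}\le Cy^9e^{-(1-\varepsilon)y}\le Ce^{-(1-2\varepsilon)y}=Ce^{-gK'}.
$$

Passing from $f_s$ to $\operatorname{Re}f_s(\cdot+iy)$ multiplies the component of frequency $\xi$ by $\cosh(y\xi)$. Thus $f_s-\varphi*\operatorname{Re}f_s(\cdot+iy)$ has frequencies only in $[-1,1]$, and it integrates to zero against $\sigma$. It follows that

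$$
\Big|\int f_s\,d\sigma\Big|\le\int|f_s(x+iy)|\,(|\sigma|*|\varphi|)(x)\,dx.
$$

The identity $|1\pm\sin(a+ig)|=\cosh g\pm\sin a$, valid for real $a$, yields

$$
|f_s(x+iy)|=(\cosh g)^n\,B_{n,s}\Big(p\Big(\frac{J\sin(x/J)}{\cosh g}\Big)\Big).
$$

We have $\int(1+|x|)^8(|\sigma|*|\varphi|)\le C_1e^{-gK'}$ for a constant $C_1$. Divide $|\sigma|*|\varphi|$ by $C_1e^{-gK'}$ and complete it to a law by adding an atom at zero. Let $\varpi$ be its image under $x\mapsto J\sin(x/J)/\cosh g$. The choice of $g$ and the convexity of $I$ give

$$
e^{-gK'}(\cosh g)^n=e^{-nI(K'/n)}\le e^{-(1+\varepsilon)nI(K/n)}=D^{-(1+\varepsilon)/2}.
$$

This proves (4).

**(2) Bounded priors with small divergence.** Fix a small $\theta\in(0,1/2)$, and let $\pi_j'=(1-\theta)\pi_j+\theta\varpi$. Write $\mathsf h^2(P,P')=\sum_s(\sqrt{P(s)}-\sqrt{P'(s)})^2$. By (4),

$$
\mathsf h^2([\pi'_0],[\pi'_1])\le\sum_s\frac{([\pi_1](s)-[\pi_0](s))^2}{\theta\,[\varpi](s)}\le C_\theta D^{-1-\varepsilon},
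$$

where terms with $[\varpi](s)=0$ are omitted.

Let $\pi_j''$ be obtained by clipping $\pi'_j$ to $[-D^{1/4},D^{1/4}]$. The eighth moments are bounded, so clipping moves mass at most $CD^{-2}$. By the triangle inequality for $\mathsf h$, the displayed bound also holds for $[\pi_0'']$ and $[\pi_1'']$, with a larger constant. Define

$$
\pi^-=\pi_0'',\qquad\pi^+=(1-\theta)\pi_1''+\theta\pi_0''.
$$

We have $[\pi^+]\ge\theta([\pi''_0]+[\pi''_1])$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence therefore gives

$$
\mathrm{KL}([\pi^-]\,\|\,[\pi^+])\le\frac2\theta\,\mathsf h^2([\pi_0''],[\pi_1''])\le C_\theta D^{-1-\varepsilon}.\tag{5}
$$

Both $W_1(\pi^+,\nu_1)$ and $W_1(\pi^-,\nu_0)$ are at most $C\theta+o(1)$, where $C$ does not depend on $\theta$. By (1), we can fix $\theta$ so that eventually

$$
\Delta:=\rho(\pi^+)-\rho(\pi^-)\ge\kappa(\rho)-2\varepsilon.
$$

**(3) Proof of (a).** Let $\mathcal X$ be a single point, let $\mathcal A=\mathcal H=\{1,\dots,N\}$ and $\mathcal Y=\{0,1\}^N$, and let the loss of action $h$ be the $h$th coordinate of the outcome. Every predictor belongs to $\mathcal H$.

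Draw $h^*$ uniformly. Given $h^*$, draw the variables $u_{ih}$ independently, from $\pi^-$ if $h=h^*$ and from $\pi^+$ otherwise. Under $\mathbb P_i$, the coordinates of the outcome are independent Bernoulli variables with means $p(u_{ih})$.

The numbers of ones observed for the pairs $(i,h)$ are sufficient for $h^*$. Compare their joint law with the one in which every hypothesis uses $\pi^+$. By (5), the mutual information between $h^*$ and the data is at most

$$
d\cdot\mathrm{KL}([\pi^-]\,\|\,[\pi^+])\le CD^{-\varepsilon}\log N.
$$

By Fano's inequality, the learner's output $\tilde h$ equals $h^*$ with probability at most $CD^{-\varepsilon}+\log2/\log N=o(1)$.

Let $\zeta$ be the largest absolute difference, over $h$, between $\rho(\frac1d\sum_i\delta_{u_{ih}})$ and $\rho$ of the law from which those $u_{ih}$ were drawn. On $[-D^{1/4},D^{1/4}]$, the distance $W_1$ is at most $2D^{1/4}$ times the Kolmogorov distance. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give

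$$
\mathbb E\zeta\le CD^{1/4}\sqrt{\log N/d}=CD^{-1/4}.
$$

Finally, $2J\,\mathrm{Reg}_\rho(\tilde h)\ge\Delta\,\mathbf 1\{\tilde h\ne h^*\}-2\zeta$. The expected regret, averaged over our random problem, is therefore at least $(\kappa(\rho)-2\varepsilon-o(1))/(2J)$. Some problem attains at least the average. Since $J/K\to1$ as $\varepsilon\to0$, this proves (a).

**(4) Proof of (b).** Let $\mathcal X$ be a single point, $\mathcal A=[0,1]$ and $\mathcal H=\mathcal Y=\{0,1\}$. Set

$$
\ell(a,Y)=aY+(1-a)c_0,\qquad c_0=p\Big(\frac{\rho(\pi^+)+\rho(\pi^-)}2\Big).
$$

Toss one fair coin to choose between $\pi^+$ and $\pi^-$, and draw $u_1,\dots,u_d$ independently from the chosen law. In domain $i$, let $Y$ be Bernoulli with mean $p(u_i)$.

The aggregated risk of action $a$ is $a\,\rho(\frac1d\sum_i\delta_{p(u_i)})+(1-a)c_0$. With $\zeta$ defined as before, $2J\,\mathrm{Reg}_\rho(a)$ is at least $a\Delta/2-\zeta$ under $\pi^+$, and at least $(1-a)\Delta/2-\zeta$ under $\pi^-$.

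Here $d=D\log2$. By (5) and Pinsker's inequality, the two laws of the data are at total variation distance $o(1)$. The average expected regret is thus at least $(\Delta/4-o(1))/(2J)$. Letting $\varepsilon\to0$ proves (b). ∎

### A.4 Proof of Proposition 3.5

Let $\tilde R_i(h)$ be the empirical risks, and put $\tilde\mu_h=\frac1d\sum_i\delta_{\tilde R_i(h)}$ and $\bar\mu_h=\mathbb E\tilde\mu_h$. Apply Lemma A.3 with $A=1$ to $F_{ih}(t)=(\tilde R_i(h)-t)_+-(R_i(h)-t)_+$. Together with (1), it gives

$$
\mathbb E\max_h|\rho(\tilde\mu_h)-\rho(\bar\mu_h)|=o(n^{-1/2}).\tag{6}
$$

Jensen's inequality gives $U_{\bar\mu_h}\ge U_{\mu_h}$, so $\rho(\bar\mu_h)\ge\rho(\mu_h)$.

For the other direction we use the mean central limit theorem (Goldstein, 2010). It states that the standardised sum of $n$ independent copies of a centred variable $X$, with variance $s^2>0$, is within $\mathbb E|X|^3/(s^3\sqrt n)$ of $Z$ in $W_1$. Hence $\tilde R_i(h)$ is within $1/n$ of $R_i(h)+s_{ih}Z/\sqrt n$ in $W_1$, where $s_{ih}\le1/2$ is the standard deviation of the loss. Increasing $s_{ih}$ to $1/2$ can only increase $U$. Inequality (1) and subadditivity yield

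$$
\rho(\mu_h)\le\rho(\bar\mu_h)\le\rho(\mu_h)+\frac{\rho(Z)}{2\sqrt n}+\frac bn.
$$

With (6), this proves the upper bound.

The lower bound is trivial if $\rho(Z)=0$. Otherwise fix $\varepsilon\in(0,\rho(Z))$. In every domain, let $h_0$ have a Bernoulli$(1/2)$ loss, and let $h_1$ have the constant loss $1/2+(\rho(Z)-\varepsilon)/(2\sqrt n)$. The same central limit bound gives $\rho(\bar\mu_{h_0})=1/2+\rho(Z)/(2\sqrt n)+O(1/n)$. By (6), the plug-in learner selects $h_1$ with probability tending to one. Let $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 4.1

For $g>0$, let $\mathcal E_g=\{z\in\mathbb C:|z|+|1-z|\le\cosh g\}$. This is the Bernstein ellipse of $[0,1]$ with parameter $e^g$, and on it $|\operatorname{Im}z|\le\frac12\sinh g$. We use three classical facts.

- **(F1)** A polynomial of degree at most $J$ that is bounded by $M$ on $[0,1]$ is bounded by $Me^{Jg}$ on $\mathcal E_g$ (Bernstein's growth inequality).
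- **(F2)** If an entire function is bounded by $M$ on $\mathcal E_g$, its Chebyshev series truncated at degree $J$ has error at most $2Me^{-Jg}/(e^g-1)$ on $[0,1]$ (Trefethen, 2013, Theorem 8.2).
- **(F3)** If $f\in L^1$ and $\hat f$ is supported in $[-a,a]$, then $\|f(\cdot+iy)\|_1\le e^{a|y|}\|f\|_1$ (Plancherel–Pólya; Boas, 1954, §6.7).

Applying linear functionals extends (F1) and (F2) to functions with values in a Banach space.

**Lemma A.4 (Bernstein coefficients).** *Let $P$ be a polynomial of degree at most $J\le m$ with values in a complex Banach space. For $\delta\in(0,1)$ and $0\le s\le m$,*

$$
\|c^m_s(P)\|\le\frac C{\sqrt\delta}\ \sup_{g\ge0}\frac{e^{Jg}}{(\cosh g)^{(1-\delta)m}}\ \max_{[0,1]}\|P\|.
$$

*Proof.* The coefficients for $s=0$ and $s=m$ are $P(0)$ and $P(1)$. Otherwise put $p=s/m$ and $q=1-p$. Homogenising the definition of the coefficients gives

$$
\sum_jc^m_j(P)\binom mjx^jy^{m-j}=(x+y)^mP\Big(\frac x{x+y}\Big).
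$$

Substitute $x=pe^{i\theta}$ and $y=q$, and extract a Fourier coefficient:

$$
c^m_s(P)\,B_{m,s}(p)=\frac1{2\pi}\int_{-\pi}^{\pi}(pe^{i\theta}+q)^mP(z_\theta)e^{-is\theta}\,d\theta,\qquad z_\theta=\frac{pe^{i\theta}}{pe^{i\theta}+q}.
$$

For $|\theta|<\pi$, define $g\ge0$ by $\cosh g=1/|pe^{i\theta}+q|$. Then $|z_\theta|+|1-z_\theta|=\cosh g$. By (F1), the integrand has norm at most $|pe^{i\theta}+q|^{\delta m}$ times the product of the supremum and the maximum in the statement.

Now $|pe^{i\theta}+q|^2=1-4pq\sin^2(\theta/2)\le e^{-4pq\theta^2/\pi^2}$, so

$$
\int_{-\pi}^\pi|pe^{i\theta}+q|^{\delta m}\,d\theta\le\frac C{\sqrt{\delta mpq}}.
$$

Stirling's formula gives $B_{m,s}(p)\ge c/\sqrt{mpq}$. Dividing proves the lemma. ∎

We now prove the theorem. First hold $\delta$ fixed, and allow constants to depend on it.

**(1) Constructing the polynomials.** Consider the entire $L^1(\mathbb R)$-valued function $z\mapsto v_k(z-\cdot)$. By (F3) and the choice of $k$, its norm on $\mathcal E_g$ is at most $\|v\|_1e^{(1-3\delta)K\sinh g}$. Let $\Phi$ be its Chebyshev truncation at degree $\lfloor(1-2\delta)K\rfloor$. Fix $g>0$ with $(1-3\delta)\sinh g<(1-2\delta)g$. By (F2),

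$$
\max_{z\in[0,1]}\|\Phi(z)-v_k(z-\cdot)\|_1\le Ce^{-cK}.
$$

In particular, $\max_{[0,1]}\|\Phi\|_1\le C$. Define

$$
P_t(x)=\psi(-t)+\int_0^x\!\int_t^\infty\Phi(z)(u)\,du\,dz.
$$

For large $K$, this polynomial has degree at most $K\le n$. Since $\psi'(z-t)=\int_t^\infty v_k(z-u)\,du$,

$$
|P_t(x)-\psi(x-t)|\le Ce^{-cK}\qquad\text{for all }x\in[0,1],\ t\in\mathbb R.\tag{7}
$$

**(2) Bounding the estimation error.** For large $n$, we have $(1-\delta)(n-1)\ge(1-2\delta)n$. Lemma A.4 and the definition of $K$ give

$$
\|c^{n-1}_s(\Phi)\|_1\le C\sup_{g\ge0}e^{(1-2\delta)(Kg-n\log\cosh g)}=Ce^{(1-2\delta)nI(K/n)}\le CD^{1/2-\delta}.
$$

Differentiating the Bernstein expansion of $P_t$ shows that

$$
c^n_{s+1}(P_t)-c^n_s(P_t)=\frac1n\int_t^\infty c^{n-1}_s(\Phi)(u)\,du.
$$

The counts $S_{ih}\sim\mathrm{Bin}(n,R_i(h))$ are independent over $i$. Lemma A.3 therefore applies to

$$
F_{ih}(t)=c^n_{S_{ih}}(P_t)-c^n_{\lfloor nR_i(h)\rfloor}(P_t),
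$$

with $Y_{ih}=S_{ih}/n$ and $A=CD^{1/2-\delta}$. Let $\mathrm{err}=\max_h\|\tilde U_h-U_{\mu_h}*v_k\|_\infty$. Using (7) for the bias and (2) for $K$, we obtain

$$
K\,\mathbb E[\mathrm{err}]\le CD^{-\delta}\log D+CKe^{-cK}\longrightarrow0,\tag{8}
$$

uniformly over problems.

**(3) Bounding the regret.** The infimum in step 3 of Algorithm 1 is at most $\mathrm{err}$. Hence every $\mu\in\mathbb K_h$ satisfies

$$
\|U_{\mu-\mu_h}*v_k\|_\infty\le2\,\mathrm{err}+\tau.\tag{9}
$$

Suppose that $\mathrm{err}\le\tau$. Then $\mu_h\in\mathbb K_h$ for every $h$, and the right side of (9) is at most $\eta/k$. After multiplying the variables by $k$, Lemma A.1 gives

$$
\rho(\mu_h)\le\sup_{\mu\in\mathbb K_h}\rho(\mu)\le\rho(\mu_h)+\frac{\kappa(\rho)+2b\delta}k.
$$

The algorithm minimises the middle expression, so its regret is at most $(\kappa(\rho)+2b\delta)/k$.

Suppose instead that $\mathrm{err}>\tau=\eta/(3k)$. By (1), (3) and (9), every $\mu\in\mathbb K_h$ satisfies

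$$
|\rho(\mu)-\rho(\mu_h)|\le b\big(2\,\mathrm{err}+\tau+2\|G_v\|_\infty/k\big)\le Cb\,\mathrm{err}.
$$

The regret is at most twice this amount.

We have $2K/k\le1+12\delta\le3$ and $\kappa(\rho)\le C_0b$. In both cases, therefore, $2K\,\mathrm{Reg}_\rho\le\kappa(\rho)+b\,\Xi$, where

$$
\Xi=(12C_0+6)\delta+C_\delta K\,\mathrm{err}.
$$

By (8), for each $\delta=1/j$ with $j\ge6$, the last term has expectation at most $1/j$ once $\min\{n,D\}$ exceeds some threshold. Take these thresholds increasing to infinity, and use the largest $j$ whose threshold has been passed. Then $\mathbb E\,\Xi\to0$. ∎

### A.6 Proof of Proposition 5.1

Both bounds in part (a) come from the following construction.

**Lemma A.5.** *For $a\ge1$ and each choice of sign, there are real integrable functions $f^\pm,g^\pm$ such that:*

1. *the transform of $f^\pm$ is supported in $[-1,1]$, and that of $g^\pm$ vanishes on $[-1,1]$;*
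2. *$f^++g^+=0$ on $(-\infty,0)$, and $f^-+g^-=0$ on $(0,\infty)$;*
3. *$\|(1+x^2)g^\pm\|_2\le Ca^2e^{\mp\pi a}$;*
4. *as $a\to\infty$, the function $y\mapsto\sqrt a\,f^\pm(2a+\sqrt a\,y)$ converges in $L^2((1+y^2)^2dy)$ to the density of $\pm\Gamma$, where $\Gamma$ has the Gamma$(6,1)$ law.*

*Proof.* Put $w=\sqrt a$. On the half-plane $\pm\operatorname{Im}s>0$, use the principal branch to define

$$
F^\pm(s)=\Big(\frac{1+s}{1-s}\Big)^{ia}\frac{(1-s^2)^2}{(1\mp iws)^6}.
$$

The first factor is familiar from integral representations of Coulomb wave functions. The function $F^\pm$ is analytic in its half-plane, continuous up to the real line, and $O(|s|^{-2})$ at infinity. On the real line, $F^\pm(-s)=\overline{F^\pm(s)}$.

Let $f^\pm$ and $g^\pm$ be the inverse transforms of its restrictions to $|s|\le1$ and $|s|>1$. Property 1 is immediate. Property 2 follows by closing the inversion contour in the half-plane.

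For real $|s|>1$, the first factor has modulus $e^{\mp\pi a}$. There, $F^\pm$ and its first two derivatives are bounded by $Ca^2e^{\mp\pi a}/s^2$. Both $F^\pm$ and its first derivative tend to zero at $s=1$ and $s=-1$. Thus both restrictions belong to $H^2$, and Plancherel's theorem gives integrability and property 3.

The function in property 4 has transform $M(\xi)(1\mp i\xi)^{-6}$. Here $M(\xi)=0$ for $|\xi|\ge w$. For $s=\xi/w\in(-1,1)$,

$$
M(\xi)=e^{i\vartheta}(1-s^2)^2,\qquad\vartheta=a\Big(\log\frac{1+s}{1-s}-2s\Big).
$$

Direct differentiation gives

$$
M'(\xi)=e^{i\vartheta}\frac{(1-s^2)(2i\xi^2-4s)}w,
$$

$$
M''(\xi)=e^{i\vartheta}\Big[\frac{(2i\xi^2-2s)(2i\xi^2-4s)}{w^2}+\frac{(1-s^2)(4i\xi-4/w)}w\Big].
$$

Hence $|M|\le1$, $M\to1$ pointwise, and $|M'|+|M''|\le C(1+\xi^4)/w$. By dominated convergence, the transform tends in $H^2$ to $(1\mp i\xi)^{-6}$, which is the characteristic function of $\pm\Gamma$. ∎

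Write $\alpha=1-\lambda$ and $L=\log(1/\alpha)$, and fix $\varepsilon\in(0,1)$. In the proof of (a), limits are as $\lambda\to1$.

**Upper bound in (a).** Choose $a$ with $2\pi a=(1+\varepsilon)L$. Let $W$ have density proportional to $f^+(x/2)^2$. Its characteristic function is supported in $[-1,1]$. Property 4 gives $\mathbb EW=4a+O(\sqrt a)$ and $\|f^+\|_2^2\ge c/\sqrt a$. Properties 2 and 3 then give

$$
\mathbb E(-W)_+\le Ca^{9/2}e^{-2\pi a}=o(\alpha).
$$

Let $X,X'$ have matched laws and be independent of $W$. Then $X-W$ and $X'-W$ have the same law. By Jensen's inequality and subadditivity,

$$
\mathrm{CVaR}_\lambda(X)-\mathbb EW\le\mathrm{CVaR}_\lambda(X-W)=\mathrm{CVaR}_\lambda(X'-W)\le\mathrm{CVaR}_\lambda(X')+\frac{\mathbb E(-W)_+}\alpha.
$$

Therefore $\kappa(\mathrm{CVaR}_\lambda)\le\frac2\pi(1+\varepsilon+o(1))L$.

**Lower bound in (a).** Choose $a$ with $\pi a=(1-\varepsilon)L$, and let $\sigma=-g^-$. Then $\int\sigma=0$, and property 3 gives $\alpha\|\sigma\|_1\to0$. Write $\sigma_+,\sigma_-$ for the positive and negative parts of $\sigma$. With $r=1-\alpha\int\sigma_+$, the laws

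$$
\mu=\alpha\sigma_++r\delta_0,\qquad\nu=\alpha\sigma_-+r\delta_0
$$

are matched. On $(0,\infty)$ we have $\sigma=f^-$. By Cauchy–Schwarz, the convergence in property 4 also holds in $L^1((1+|y|)\,dy)$. Hence

$$
\int_0^\infty\sigma_+\to1,\qquad\int_0^\infty x\,\sigma_+(x)\,dx=(2+o(1))a,\qquad\int_0^\infty x\,\sigma_-(x)\,dx=o(a).
$$

Taking $t=0$ in the definition of CVaR gives $\mathrm{CVaR}_\lambda(\nu)\le o(a)$. Since $r\ge\alpha$ eventually, the upper $\alpha$-tail of $\mu$ lies in $[0,\infty)$, and

$$
\mathrm{CVaR}_\lambda(\mu)\ge\frac{\int_0^\infty x\,\sigma_+(x)\,dx}{\max\{1,\int_0^\infty\sigma_+\}}=(2+o(1))a.
$$

Therefore $\kappa(\mathrm{CVaR}_\lambda)\ge\frac2\pi(1-\varepsilon-o(1))L$. Letting $\varepsilon\to0$ proves (a).

**Proof of (b).** The identity

$$
\rho(X)=\sup_{\lambda\in[0,1)}\{\lambda\,\mathbb EX+(1-\lambda)\mathrm{CVaR}_\lambda(X)\}
$$

shows that $\rho\in\mathfrak A_2$. For centred $X$, we have $\rho(X)=\frac12\mathbb E|X|$.

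Let $\mu,\nu$ be matched. After a common translation, both are centred. Their images under $x\mapsto\sin(x/m)$ share their first $m$ moments, so

$$
\int|m\sin(x/m)|\,d(\mu-\nu)\le2mE_m.
$$

Letting $m\to\infty$ gives $\rho(\mu)-\rho(\nu)\le\beta$.

Conversely, for every even $m$ there are symmetric laws on $[-1,1]$ that share their first $m$ moments and whose first absolute moments differ by $2E_m$ (Cai and Low, 2011, Lemma 1). Map them increasingly and affinely to $[0,1]$, obtaining laws $\mu,\nu$ with $\rho(\mu)-\rho(\nu)=E_m/2$.

Fix $\delta$ and apply (7) with $K=m$. The polynomials $P_t$ integrate to zero against $\mu-\nu$, so $k\|U_{\mu-\nu}*v_k\|_\infty\to0$. For large $m$, Lemma A.1 applied after scaling by $k$ gives

$$
\frac{1-3\delta}{1+3\delta}\,mE_m=\frac{kE_m}2\le\kappa(\rho)+4\delta.
$$

Letting $m\to\infty$ and then $\delta\to0$ gives $\kappa(\rho)\ge\beta$. ∎
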